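# Signal-Comparison Estimation With Rounded and Singular Dithering Noises: The Exact Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the law of the dithering noise affects signal-comparison (SC) based distributed estimation. With a Laplacian dither and an average data rate of order $k^{-\nu}$, the best known almost sure convergence exponent is $(1-\nu)/2$. This exponent is shown to be optimal among all fusion rules for Laplacian, Gaussian and other regular dithers. However, rounding the Laplacian dither to a lattice doubles it, up to the centralized value $1/2$, at the same order of data rate. More generally, for a dither with periodically exponential tails and correlation dimension $D$, the optimal exponent is exactly $\min\{1/2,(1-\nu)/(1+D)\}$. No dither and no expanding thresholds give more than $\min\{1/2,1-\nu\}$. Finally, for every $\nu<1/2$, a singular continuous dither removes the trade-off entirely: every sensor tracks the centralized least squares estimate to within $o(k^{-1/2})$ almost surely.

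## 1. Introduction

In distributed estimation, a sensor that cannot observe the whole parameter must learn the rest from its neighbors [10]. Transmissions consume bandwidth and energy, so it is important to know how much accuracy is lost when they become rare.

For real-valued messages, He et al. [8] obtain a decaying communication rate by event-triggering. Sahu et al. [16] keep a mean square error of order $1/k$ with slightly more than $k^{1/2}$ transmissions up to time $k$. For quantized messages, accurate schemes usually encode an increment, or a difference from a copy of the receiver's state [5, 13, 14]. For example, Liu et al. [14] attain the unquantized Cramér–Rao bound in this way, over a single link carrying one bit per step.

Ke, Lu, Zhao and Zhang [11] use a simpler encoder that has no state of its own. A sensor adds a private Laplacian dither to one coordinate of its current estimate. It transmits the sign only if the sum exceeds $\nu\ln k$ in modulus. For $\nu<1/2$, their SC-based algorithm has data rate $O(k^{-\nu})$ and almost sure error $O(\sqrt{\ln k/k^{1-\nu}})$. Wang et al. [18] obtain the same exponent with quantized measurements and packet loss. Neither work gives a lower bound. It is remarked in [11] that other continuous, strictly increasing distribution functions could replace the Laplacian one. This suggests a question that appears not to have been considered.

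*Does the trade-off depend on the law of the dither? In particular, what happens if the dither is rounded?*

Rounding turns out to help. As the threshold expands, it sweeps through the tail of the dither. The transmission intensity, viewed as a function of time, is therefore a copy of that tail shifted by the sender's estimate. With $m$ received bits, the shift of a smooth tail can be located to within about $m^{-1/2}$. The shift of a tail with jumps can be located to within about $m^{-1}$.

Fast rates for locating jumps and cusps are classical [4, 9], and crossing times of a deterministic dither are used in analog-to-digital conversion [3]. Those results concern a fixed signal. Here the encoded values are estimates in a feedback loop, and a fusion rule could even use their fluctuations for signaling. A lower bound has to cover this possibility.

The main contributions are as follows.

1. For dithers with periodically exponential tails, the optimal almost sure exponent is $\min\{1/2,(1-\nu)/(1+D)\}$ for every $\nu\in(0,1)$, where $D$ is the correlation dimension of the dither. The Laplacian law ($D=1$) is a worst member of this class, and its rounding ($D=0$) is a best one.
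2. Lower bounds are given for all fusion rules, including nonlinear ones with unlimited memory. The exponent $(1-\nu)/2$ cannot be exceeded with a regular dither, and $1-\nu$ cannot be exceeded with any dither.
3. Throughout the range $0<\nu<1/2$ of [11], a continuous, strictly increasing dither distribution makes every sensor asymptotically equivalent to the centralized least squares estimator.

Section 2 states the problem, and Section 3 builds the algorithm. Sections 4 and 5 treat its convergence and its communication cost. Section 6 proves the lower bounds and the exact trade-off. Section 7 gives an example, and Section 8 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or induced norm, and $\otimes$ denotes the Kronecker product or the product of measures. The letter $c$ stands for positive constants that may change from line to line. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. In almost sure statements, implied constants may be random. "Almost every $\theta$" refers to Lebesgue measure.

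## 2. Problem formulation

### 2.1. Network and observations

The sensors $1,\dots,N$ communicate over an undirected graph with weights $a_{ij}$, neighbor sets $\mathcal N_i$ and Laplacian matrix $\mathcal L$. Sensor $i$ observes
$$y_{i,k}=H_{i,k}\theta+w_{i,k},$$
where $\theta\in\mathbb R^n$ is unknown, $H_{i,k}$ is deterministic, and the law of the noises does not depend on $\theta$. Let $\mathcal F_k^w$ be generated by all observation noises up to time $k$. The first three assumptions are those of [11].

**Assumption 2.1.** There are $\bar H,\delta_0>0$ and a positive integer $p_0$ such that $\|H_{i,k}\|\le\bar H$ and $\frac1{p_0}\sum_{t=k}^{k+p_0-1}\sum_iH_{i,t}^\top H_{i,t}\ge\delta_0I_n$ for all $k$.

**Assumption 2.2.** $\{w_{i,k},\mathcal F^w_k\}$ is a martingale difference sequence, and $\sup_{i,k}\mathbb E[\|w_{i,k}\|^\rho\mid\mathcal F^w_{k-1}]<\infty$ a.s. for some $\rho>2$.

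**Assumption 2.3.** The graph is connected.

The next assumption says that communication is needed. It is used only for lower bounds.

**Assumption 2.4.** There are a sensor $i_0$ and a unit vector $v$ with $H_{i_0,k}v=0$ for all $k$.

### 2.2. Problem statement

Let $\varphi_k$ cycle through the standard basis of $\mathbb R^n$, and let $C_k\ge0$ be deterministic thresholds. The dithers $d_{i,k}$ are i.i.d. copies of a variable $d$, independent of the observation noises. With $x_{i,k}=\varphi_k^\top\hat\theta_{i,k-1}$, the encoder of [11] produces
$$s_{i,k}=\begin{cases}1,&x_{i,k}+d_{i,k}>C_k,\\-1,&x_{i,k}+d_{i,k}<-C_k,\\0,&\text{otherwise}.\end{cases}\tag{2.1}$$
The values $\pm1$ are sent to the neighbors as one bit, and $0$ is silence. Hence every channel leaving sensor $i$ has the average data rate
$$B_i(k)=\frac1k\sum_{t\le k}|s_{i,t}|.$$
Given the input $x$, the probabilities of the symbols $\pm1$ are
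$$p_k^+(x)=\mathbb P(d>C_k-x),\qquad p_k^-(x)=\mathbb P(d<-C_k-x).$$

**Definition 2.5.** An algorithm is of *SC type* if it communicates through (2.1) and each $\hat\theta_{i,k}$ is a Borel function of the observations $(y_{i,t})_{t\le k}$, the symbols $(s_{j,t})_{t\le k}$ with $j\in\mathcal N_i\cup\{i\}$, and an independent random seed, which may be shared.

Algorithm 2 of [11] with common coefficients on all edges is of SC type. Put
$$e_k=\max_i\|\hat\theta_{i,k}-\theta\|.$$
The *optimal exponent* $\gamma^*$ is the supremum of all $\gamma$ for which some SC-type algorithm has $e_k=O(k^{-\gamma})$ a.s. for every $\theta$. The goal is to find how $\gamma^*$ depends on the law of $d$.

**Remark 2.6.** The essential restriction is that the encoder receives the sensor's estimate. If arbitrary inputs were allowed, (2.1) would serve as a general digital link. Differential schemes such as [5, 13, 14] lie outside the class, and the lower bounds below do not apply to them.

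### 2.3. Dither laws

Write $T(u)=\mathbb P(d>u)$.

**Definition 2.7.** Let $h>0$. The dither is *$h$-periodic* if it is symmetric, $T(0)>0$, and $T(u+h)=e^{-h}T(u)$ for all $u\ge0$. Let $\mu$ be the restriction of its law to $(0,\infty)$, and put
$$\kappa(\varepsilon)=(\mu\otimes\mu)\{(u,u'):|u-u'|\le\varepsilon\}.$$
Its *correlation dimension* is $D=\lim_{\varepsilon\to0}\ln\kappa(\varepsilon)/\ln\varepsilon\in[0,1]$, when the limit exists.

The tail condition is the almost-lack-of-memory property of [2], and the dimension is that of [7]. Every $h$-periodic dither has $T(u)\asymp e^{-u}$ for $u\ge0$. There are three basic examples.

- *Laplacian dither.* $Lap(0,1)$ is $h$-periodic for every $h$, and $D=1$.
- *Rounded dither.* Round a $Lap(0,1)$ variable to the nearest point of $h\mathbb Z$. The result is $h$-periodic and has atoms, so $D=0$.
- *Salem dither.* Fix $\pi\in(0,1/2]$, and let $d=\pm h(G+\sum_{l\ge1}2^{-l}U_l)$. The sign is fair, $\mathbb P(G=j)=(1-e^{-h})e^{-hj}$ for $j\ge0$, the $U_l$ are Bernoulli($\pi$), and all are independent. The distribution function is continuous and strictly increasing, and it is singular for $\pi<1/2$ [17]. By Lemma A.1, $D=-\log_2(\pi^2+(1-\pi)^2)$, which takes every value in $(0,1]$.

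In all three examples, $\kappa(\varepsilon)\asymp\varepsilon^D$ for $\varepsilon\le1$. The roughness of the tail on windows of length $\ell$ will be measured by
$$g_\varepsilon(u)=e^u\big(T(u)-T(u+\varepsilon)\big),\qquad\Gamma(\ell,\varepsilon)=\inf_{a\ge0}\int_a^{a+\ell}g_\varepsilon(u)^2\,du.$$

## 3. Algorithm construction

In Sections 3 and 4, the dither is $h$-periodic and $C_k=\nu\ln k$ with $0<\nu<1$. Each sensor holds its estimate fixed during an epoch, while its neighbors locate the shift of the transmission intensity.

### 3.1. The decoder

**Algorithm 1 (decoding one coordinate).**

**Input:** symbols $(s_t)_{t\in\mathcal T}$, a range $R$ and a resolution $\varepsilon$.

1. Put $z_j=2j\varepsilon$, $J=\lceil R/(2\varepsilon)\rceil$, $\zeta_t=\mathbf 1\{s_t=1\}$ and
$$\Lambda(z)=\prod_{t\in\mathcal T}p_t^+(z)^{\zeta_t}(1-p_t^+(z))^{1-\zeta_t}.$$
2. Start from $(j_-,j_+)=(-1,J)$. While $j_+-j_->1$, take $j=\lfloor(j_-+j_+)/2\rfloor$ and perform *test $j$*. If $\Lambda(z_{j+1})\ge\Lambda(z_j)$, answer "high" and set $j_-=j$. Otherwise answer "low" and set $j_+=j$.
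3. Set $\check x^+=z_{j_+}$. Obtain $\check x^-$ in the same way from $(-s_t)_{t\in\mathcal T}$.

**Output:** $\check x^+-\check x^-$.

### 3.2. The distributed estimation algorithm

Fix $0<\alpha\le(\|\mathcal L\|+\bar H^2)^{-1}$, and put $W=I_N-\alpha\mathcal L$. This matrix is symmetric, stochastic and irreducible, with a positive diagonal.

**Algorithm 2.**

**Input:** integer times $0=t_0<t_1<\cdots$ and resolutions $\varepsilon_m$.

Put $\vartheta_{i,0}=0$, $Q_{i,0}=I_n$, $R_0=0$ and $R_m=\frac\nu2\ln t_m$ for $m\ge1$. For $m=1,2,\dots$, sensor $i$ performs the following steps.

- **Transmission:** Keep $\hat\theta_{i,k}=\vartheta_{i,m-1}$ for $t_{m-1}\le k<t_m$, and run (2.1) on the epoch $(t_{m-1},t_m]$.
- **Decoding:** For each $j\in\mathcal N_i\cup\{i\}$ and each coordinate, apply Algorithm 1 to the corresponding symbols of sensor $j$ in this epoch, with range $R_{m-1}$ and resolution $\varepsilon_m$. Call the resulting vector $\check\vartheta_{j,m-1}$.
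- **Fusion:** Let $A_{i,m}=\sum H_{i,t}^\top H_{i,t}$ and $Y_{i,m}=\sum H_{i,t}^\top y_{i,t}$, both summed over the epoch. Use either the consensus+innovations rule
$$\vartheta'_{i,m}=\vartheta_{i,m-1}+\alpha\sum_{j\in\mathcal N_i}a_{ij}(\check\vartheta_{j,m-1}-\check\vartheta_{i,m-1})+\alpha\frac{Y_{i,m}-A_{i,m}\vartheta_{i,m-1}}{t_m-t_{m-1}}\tag{3.1}$$
or the least squares rule
$$Q_{i,m}=\sum_jW_{ij}Q_{j,m-1}+A_{i,m},\qquad\vartheta'_{i,m}=Q_{i,m}^{-1}\Big(\sum_jW_{ij}Q_{j,m-1}\check\vartheta_{j,m-1}+Y_{i,m}\Big).\tag{3.2}$$
- **Reset:** Put $\vartheta_{i,m}=\vartheta'_{i,m}$ if $\|\vartheta'_{i,m}\|\le R_m$, and $\vartheta_{i,m}=0$ otherwise.

**Remark 3.1.** Rule (3.1) uses only the sensor's own measurement matrices, as in [10, 11]. Rule (3.2) is an epoch version of the distributed least squares algorithm of [19]. It needs the neighbors' deterministic matrices $Q_{j,m}$, which are available if the measurement matrices are known in advance. The reset is an expanding truncation [1], so no bound on $\theta$ is required.

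## 4. Convergence analysis

Denote the decoding error by $\chi_{j,m}=\check\vartheta_{j,m-1}-\vartheta_{j,m-1}$. Put
$$M_{i,k}=\sum_{t\le k}H_{i,t}^\top w_{i,t},\qquad\xi_{i,m}=M_{i,t_m}-M_{i,t_{m-1}},\qquad\ell_m=\nu\ln\frac{t_m}{t_{m-1}+n}.$$

### 4.1. Convergence rate

Call $q>1$ *admissible* if there is $\ell<\nu\ln q$ such that $\Gamma(\ell,\varepsilon)\ge c\,\varepsilon\kappa(\varepsilon)$ for all small $\varepsilon$. By Lemma A.1, every $q>e^{h/\nu}$ is admissible. For Laplacian and Salem dithers, every $q>1$ is admissible.

Let $\lambda_0$ be the minimum of $\lambda_{\min}(\mathcal L\otimes I_n+\operatorname{diag}\{A_1,\dots,A_N\})$ over symmetric matrices with $0\le A_i\le\bar H^2I_n$ and $\sum_iA_i\ge\frac{\delta_0}2I_n$. A null vector would consist of equal blocks annihilated by $\sum_iA_i$. Hence $\lambda_0>0$ by compactness.

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold, and suppose $\kappa(\varepsilon)\ge c\,\varepsilon^\sigma$ for some $\sigma\ge0$ and all $\varepsilon\le1$. Take an admissible $q$, and for $m\ge1$ set*
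$$t_m=m+\lfloor q^m\rfloor,\qquad\varepsilon_m=K\Big(\frac{\ln\ln(t_m+2)}{t_m^{1-\nu}}\Big)^{1/(1+\sigma)},$$
*where $K$ is a sufficiently large constant independent of $\theta$. Then, for every $\theta$, Algorithm 2 with rule (3.2) satisfies*
$$e_k=O\left(\sqrt{\frac{\ln\ln k}{k}}+\Big(\frac{\ln\ln k}{k^{1-\nu}}\Big)^{1/(1+\sigma)}\right)\quad a.s.$$
*The same holds with rule (3.1) if $(1-\alpha\lambda_0)\sqrt q<1$.*

*Proof.* Since $\ell_m\to\nu\ln q$, admissibility gives
$$t_{m-1}^{1-\nu}\Gamma(\ell_m,\varepsilon_m)\ge cK^{1+\sigma}\ln m$$
for large $m$, with $c$ independent of $K$. For large $K$, the bounds in Lemma A.2 are therefore summable, and $\chi_{j,m}=O(\varepsilon_m)$ a.s. Put $\phi_m=\varepsilon_m+\sqrt{\ln\ln(t_m+2)/t_m}$. Together with Lemma A.3 a), this gives
$$\chi_{j,m}=O(\phi_m),\qquad\xi_{j,m}=O(t_m\phi_m)\quad\text{a.s.}\tag{4.1}$$
Moreover, $\phi_{m-1}/\phi_m\to q^{\min\{1/2,(1-\nu)/(1+\sigma)\}}\le\sqrt q$. Dividing by $\phi_m$ shows that, for a nonnegative sequence $X_m$ and $0\le\lambda<q^{-1/2}$,
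$$X_m\le\lambda X_{m-1}+O(\phi_m)\ \text{ for large }m\quad\Longrightarrow\quad X_m=O(\phi_m).\tag{4.2}$$

*Rule (3.1).* Stack the errors $\vartheta_{i,m}-\theta$ into $\Theta_m$, and define $\Theta'_m$, $\chi_m$ and $\xi_m$ likewise. With $\mathbb A_m=\operatorname{diag}\{A_{i,m}\}/(t_m-t_{m-1})$,
$$\Theta'_m=\big(I-\alpha(\mathcal L\otimes I_n+\mathbb A_m)\big)\Theta_{m-1}-\alpha(\mathcal L\otimes I_n)\chi_m+\frac{\alpha\xi_m}{t_m-t_{m-1}}.$$
By Assumption 2.1 and the choice of $\alpha$, the first matrix has norm at most $1-\alpha\lambda_0$ for large $m$. Once $R_m\ge2\|\theta\|$, a reset cannot increase the error of a sensor. Since $t_m-t_{m-1}\asymp t_m$, (4.1) and (4.2) give $\Theta_m=O(\phi_m)$.

*Rule (3.2).* We have
$$Q_{i,m}=I_n+\sum_{r=1}^m\sum_j(W^{m-r})_{ij}A_{j,r}.\tag{4.3}$$
For $l\ge N$, each entry of $W^l$ is at least the smallest entry of $W^N$, which is positive. By Assumption 2.1 and $t_{m-N}\asymp t_m$, all eigenvalues of $Q_{i,m}$ are $\asymp t_m$.

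Put $Z_{i,m}=Q_{i,m}(\vartheta_{i,m}-\theta)$ and $Z'_{i,m}=Q_{i,m}(\vartheta'_{i,m}-\theta)$. Then
$$Z'_{i,m}=\sum_jW_{ij}\big(Z_{j,m-1}+Q_{j,m-1}\chi_{j,m}\big)+\xi_{i,m}.\tag{4.4}$$
At a reset, $\|Z'_{i,m}\|\ge c\,t_m(R_m-\|\theta\|)$, whereas $\|Z_{i,m}\|=O(t_m)$. Hence
$$\|Z_{i,m}\|\le\|Z'_{i,m}\|\quad\text{for all large }m.\tag{4.5}$$
Thus $X_m=\max_i\|Z_{i,m}\|/t_m$ satisfies $X_m\le(t_{m-1}/t_m)X_{m-1}+O(\phi_m)$. Since $t_{m-1}/t_m\to1/q$, (4.2) gives $\vartheta_{i,m}-\theta=O(\phi_m)$.

In both cases the theorem follows, because $k\asymp t_m$ for $t_m\le k<t_{m+1}$. ∎

**Remark 4.2.** For the rounded dither, the error is $O(\sqrt{\ln\ln k/k})$ if $\nu<1/2$, and $O(k^{\nu-1}\ln\ln k)$ otherwise. The local rule (3.1) can be used whenever $h<2\nu\alpha\lambda_0$. For the Laplacian dither, the theorem replaces $\ln k$ by $\ln\ln k$ in the rate of [11] and extends it to all $\nu<1$.

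### 4.2. Asymptotic efficiency

Let $S_k=\sum_{t\le k}\sum_iH_{i,t}^\top H_{i,t}$. For $k\ge p_0$, the centralized least squares estimate is $\hat\theta_k^{\rm LS}=S_k^{-1}\sum_{t\le k}\sum_iH_{i,t}^\top y_{i,t}$.

**Theorem 4.3.** *Let Assumptions 2.1–2.3 hold. Let $0<\nu<1/2$, and use a Salem dither with $D<1-2\nu$. Take $\gamma\in(\frac12,\frac{1-\nu}{1+D})$, $t_m=m^\tau$ with a sufficiently large integer $\tau$, and $\varepsilon_m=t_m^{-\gamma}$. Then, for every $\theta$ and $i$, Algorithm 2 with rule (3.2) satisfies*
$$\sqrt k\,\big(\hat\theta_{i,k}-\hat\theta_k^{\rm LS}\big)\to0\quad a.s.$$

*Proof.* Let $\beta$ be as in Lemma A.1 b), and choose $\tau$ with
$$\tau\big(1-\nu-\gamma(1+D)\big)>\beta,\qquad\tau(\gamma-1/2)>1.$$
Then $\tau>2$, $\ell_m\asymp1/m$ and $\varepsilon_m=o(\ell_m)$. By Lemma A.1 b), $t_{m-1}^{1-\nu}\Gamma(\ell_m,\varepsilon_m)$ grows at least like a positive power of $m$. Lemma A.2 gives $\chi_{j,m}=O(\varepsilon_m)$ a.s., and hence
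$$\sum_{r\le m}\|Q_{j,r-1}\chi_{j,r}\|=O(m\,t_m^{1-\gamma})=o(\sqrt{t_m}).\tag{4.6}$$
By Lemma A.3 b), $\xi_{j,m}=o(\sqrt{t_m})$ a.s.

Relations (4.3)–(4.5) and the eigenvalue bounds on $Q_{i,m}$ remain valid for these epochs. They yield $Z'_{i,m}=O(m\sqrt{t_m})=o(t_m)$. Thus $\vartheta'_{i,m}\to\theta$, and only finitely many resets occur. Iterating (4.4) after the last reset and using (4.6), we get
$$Z_{i,m}=\sum_{r\le m}\sum_j(W^{m-r})_{ij}\xi_{j,r}+o(\sqrt{t_m}).$$
The entries of $W^l$ tend to $1/N$ geometrically fast, and $\|A_{j,r}\|=O(t_m/m)$ for $r\le m$. With $M_k=\sum_jM_{j,k}$, it follows that
$$NZ_{i,m}=M_{t_m}+o(\sqrt{t_m}),\qquad NQ_{i,m}=S_{t_m}+O(t_m/m).$$
For $t_m\le k<t_{m+1}$, we have $S_k-S_{t_m}=O(k/m)$, and Lemma A.3 b) gives $M_k-M_{t_m}=o(\sqrt k)$. Therefore
$$\hat\theta_{i,k}-\theta=\big(S_k+O(k/m)\big)^{-1}\big(M_k+o(\sqrt k)\big)=S_k^{-1}M_k+O\Big(\frac{\|M_k\|}{km}\Big)+o(k^{-1/2}).$$
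The middle term is $o(k^{-1/2})$ by Lemma A.3 a) and $m\asymp k^{1/\tau}$. Finally, $S_k^{-1}M_k=\hat\theta_k^{\rm LS}-\theta$. ∎

**Remark 4.4.** For independent standard Gaussian noises, Theorem 4.3 gives $S_k^{1/2}(\hat\theta_{i,k}-\theta)\to\mathcal N(0,I_n)$ in distribution. Here $S_k^{-1}$ is the Cramér–Rao bound for all the unquantized data in the network.

**Remark 4.5.** Apart from periodicity, the proof uses only the lower bound on $\Gamma$. Since $g_\varepsilon$ is nonnegative and linear in the law, this bound survives mixing with $Lap(0,1)$. Hence Theorem 4.3 also holds for laws arbitrarily close to the Laplacian law in total variation.

## 5. Communication cost

This section shows that the gains above leave the order of the data rate unchanged. It also records what a data rate constraint implies for an arbitrary dither. Put
$$\bar p_t(R)=p_t^+(R)+p_t^-(-R).$$

**Theorem 5.1.** *Let $0<\nu<1$, and consider an SC-type algorithm.*

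*a) If the dither is $h$-periodic, $C_k=\nu\ln k$ and the estimates are a.s. bounded, then $B_i(k)\asymp k^{-\nu}$ a.s. for all $i$.*

*b) Let the dither and thresholds be arbitrary. Suppose that for every $\theta$, a.s., $e_k\to0$ and $B_i(k)=O(k^{-\nu})$ for all $i$. Then*
$$\sum_{t\le k}\bar p_t(R)=O(k^{1-\nu})\quad\text{for every }R>0.\tag{5.1}$$

*Proof.* We use the strong law that a sum of independent indicators is a.s. asymptotic to its mean whenever that mean diverges.

a) On the event that all estimates are bounded by an integer $R$,
$$\mathbf 1\{d_{i,t}>C_t+R\}\le|s_{i,t}|\le\mathbf 1\{|d_{i,t}|>C_t-R\}.$$
Each bound is a sequence of independent indicators with means $\asymp t^{-\nu}$.

b) Let every coordinate of $\theta$ equal $R+1$. Then eventually $|s_{i,t}|\ge\mathbf 1\{d_{i,t}>C_t-R\}$. Hence $\sum_{t\le k}p_t^+(R)$ is either bounded or, by the strong law, $O(k^{1-\nu})$. Replacing $\theta$ by $-\theta$ treats $p_t^-(-R)$. ∎

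## 6. Trade-off between convergence rate and communication cost

### 6.1. Lower bounds

If the estimates are accurate, then the encoder inputs stay close to one another. Sensor $i_0$ can then nearly simulate the incoming symbols from its own estimate, so these symbols cannot tell it much. The next theorem makes this precise. Comparing with one reference law and bounding the volume of the favorable parameters is an idea from universal coding [15]. Here the reference law is driven by the receiver's own estimate.

For an arbitrary dither, define
$$\Delta_t(x,\varepsilon)=\sum_\pm\Big(\sqrt{p_t^\pm(x+\varepsilon)}-\sqrt{p_t^\pm(x-\varepsilon)}\Big)^2,$$
$$\mathcal I_{\gamma,\delta}(\theta)=\liminf_{k\to\infty}\frac1{\ln k}\sum_{t\le k}\Delta_t(\varphi_t^\top\theta,3\delta t^{-\gamma}).$$
These quantities are nondecreasing in $\varepsilon$ and $\delta$, respectively.

**Theorem 6.1.** *Let Assumption 2.4 hold, $C_k\to\infty$ and $\gamma>0$. Suppose $\lim_{\delta\to0}\mathcal I_{\gamma,\delta}(\theta)=0$ for almost every $\theta$. Then every SC-type algorithm satisfies, for almost every $\theta$,*
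$$\limsup_{k\to\infty}k^\gamma e_k>0\quad a.s.\tag{6.1}$$

*Proof.* Fix a cube $\mathcal K$ and $\delta>0$, and put $\varepsilon_t=\delta t^{-\gamma}$. Take any $k_0$ so large that $\bar p_t(\sup_{\mathcal K}\|\theta\|+3\delta)\le1/2$ for $t>k_0$. Define
$$E_k=\{e_{t-1}\le\varepsilon_t\text{ for all }k_0<t\le k\},\qquad E_\infty=\bigcap_kE_k.$$
It suffices to prove $\mathbb P_\theta(E_\infty)=0$ for almost every $\theta\in\mathcal K$ with $\mathcal I_{\gamma,\delta}(\theta)<\gamma/(16N)$. Indeed, for each $\delta$, the event $\{k^\gamma e_k\to0\}$ lies in the union of the events $E_\infty$ over $k_0$, and countably many triples $(\mathcal K,\delta,k_0)$ are enough.

*Step 1: a reference law.* Under $\mathbb P_\theta^\circ$, the seed and the observation noises have their true law, and the sensors apply their given rules. However, conditionally on the seed, the noises and the earlier symbols, the symbols $s_{1,t},\dots,s_{N,t}$ are i.i.d. with a law $\psi_t$. For $t>k_0$, put
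$$\psi_t(\pm1)=p_t^\pm(x_{i_0,t}\pm2\varepsilon_t),\qquad\psi_t(0)=1-\psi_t(1)-\psi_t(-1),$$
provided that this gives $\psi_t(0)\ge1/2$. Otherwise, and for $t\le k_0$, let $\psi_t$ be uniform.

Under $\mathbb P^\circ_\theta$, the joint law of the seed, the observations of $i_0$ and all symbols depends on $\theta$ only through $(H_{i_0,t}\theta)_t$. Hence the law of $\hat\theta_{i_0,k}$ does not change when $\theta$ moves along $v$. Put
$$\Pi_k^\circ(\theta)=\mathbb P_\theta^\circ\big(\|\hat\theta_{i_0,k}-\theta\|\le\varepsilon_{k+1}\big).$$
By Fubini's theorem, the integral of $\Pi_k^\circ$ over any line parallel to $v$ is at most $2\varepsilon_{k+1}$. Thus $\int_{\mathcal K}\Pi_k^\circ=O(k^{-\gamma})$, and $\sum_r2^{r\gamma/2}\Pi^\circ_{2^r}$ is integrable on $\mathcal K$. For almost every $\theta\in\mathcal K$, it follows that
$$\Pi_k^\circ(\theta)=O(k^{-\gamma/2})\quad\text{along }k=2^r.\tag{6.2}$$

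*Step 2: the likelihood ratio.* Let $P_{j,t}$ be the true conditional law of $s_{j,t}$, so that $P_{j,t}(\pm1)=p_t^\pm(x_{j,t})$. Abbreviate $\Delta_t=\Delta_t(\varphi_t^\top\theta,3\varepsilon_t)$, and use the convention $0/0=0$.

On $E_t$ with $t>k_0$, we have $|x_{j,t}-x_{i_0,t}|\le2\varepsilon_t$, and the points $x_{i_0,t}\pm2\varepsilon_t$ lie within $3\varepsilon_t$ of $\varphi_t^\top\theta$. Hence $\psi_t$ is given by the displayed formula, and $P_{j,t}(\pm1)\le\psi_t(\pm1)$ by monotonicity. Since $(a-b)^2/a\le4(\sqrt a-\sqrt b)^2$ for $0\le b\le a$,
$$\sum_{s=\pm1}\frac{(\psi_t(s)-P_{j,t}(s))^2}{\psi_t(s)}\le4\Delta_t.$$
By the Cauchy–Schwarz inequality and $\psi_t(1)+\psi_t(-1)\le\psi_t(0)$, the corresponding term for $s=0$ is also at most $4\Delta_t$. Therefore
$$\sum_s\frac{P_{j,t}(s)^2}{\psi_t(s)}\le1+8\Delta_t\quad\text{on }E_t.$$
For $t\le k_0$, the left side is at most $3$. Now put
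$$L_k=\mathbf 1_{E_k}\prod_{t\le k}\prod_j\frac{P_{j,t}(s_{j,t})}{\psi_t(s_{j,t})}.$$
The event $E_t$ is determined before the symbols of time $t$ are drawn. Successive conditioning therefore gives
$$\mathbb E_\theta^\circ L_k^2\le3^{Nk_0}\exp\Big(8N\sum_{t\le k}\Delta_t\Big).$$

*Step 3: conclusion.* On $E_t$, the law $P_{j,t}$ is absolutely continuous with respect to $\psi_t$. Hence $\mathbb P_\theta(E_{k+1})=\mathbb E_\theta^\circ[L_k\mathbf 1_{E_{k+1}}]$, and the Cauchy–Schwarz inequality gives
$$\mathbb P_\theta(E_\infty)^2\le3^{Nk_0}\exp\Big(8N\sum_{t\le k}\Delta_t\Big)\,\Pi_k^\circ(\theta).$$
The partial sums of $\Delta_t$ are nondecreasing, so restricting $k$ to powers of two does not change $\mathcal I_{\gamma,\delta}(\theta)$. If this value is below $\gamma/(16N)$, then by (6.2) the right side tends to zero along a subsequence. ∎

**Theorem 6.2.** *Let Assumption 2.4 hold and $0<\nu<1$. In each of the following cases, every SC-type algorithm satisfies (6.1) for almost every $\theta$.*

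*a) The dither is $h$-periodic with $\kappa(\varepsilon)\le c\,\varepsilon^\sigma$ for some $\sigma\ge0$, $C_k=\nu\ln k$, and $\gamma=(1-\nu)/(1+\sigma)$.*

*b) The dither is arbitrary, $C_k\to\infty$, (5.1) holds, and $\gamma=1-\nu$.*

*c) $C_k\to\infty$, (5.1) holds, $\gamma>(1-\nu)/2$, and the dither is regular. This means that it has a density $f$ with $f\le K_\eta\min\{T,1-T\}^{1-\eta}$ for every $\eta\in(0,1/2)$ and some constant $K_\eta$.*

*Proof.* We verify the hypothesis of Theorem 6.1, with $\delta\le1/3$.

a) Fix $x$, and put $u_t=C_t-x$ and $\varepsilon=3\delta k^{-\gamma}$. Since $\gamma<1$, for large $k$ we have $1/(k-1)\le\varepsilon\le h/3$ and $u_{k-1}\ge\varepsilon$.

Let $k\le t<2k$ and $u\in[u_{t-1}-\varepsilon,u_t-\varepsilon]$. Then $(u_t-\varepsilon,u_t+\varepsilon]\subset(u,u+3\varepsilon]$. Hence the "$+$" term of $\Delta_t(x,\varepsilon)$ is at most
$$\frac{(T(u_t-\varepsilon)-T(u_t+\varepsilon))^2}{T(u_t-\varepsilon)}\le c\,t^{-\nu}g_{3\varepsilon}(u)^2.$$
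Here and below, $c$ may depend on $x$ but not on $\delta$ or $k$.

Average this bound over $u$. The intervals $[u_{t-1}-\varepsilon,u_t-\varepsilon]$ have lengths at least $\nu/t$, and they tile an interval of length at most $\nu\ln3$. The "$-$" term is the same with $-x$ in place of $x$. By Lemma A.1 a),
$$\sum_{k\le t<2k}\Delta_t(x,3\delta t^{-\gamma})\le c\,k^{1-\nu}\Gamma(h,3\varepsilon)\le c\,k^{1-\nu}\varepsilon^{1+\sigma}\le c\,\delta^{1+\sigma}.$$
Summing over dyadic blocks and over the coordinates of $\theta$ gives $\mathcal I_{\gamma,\delta}(\theta)=O(\delta^{1+\sigma})$.

b) Use $(\sqrt a-\sqrt b)^2\le|a-b|$ and the monotonicity of $p_t^\pm$. For $\varepsilon\le1$,
$$\int_{-R}^R\Delta_t(x,\varepsilon)\,dx\le2\varepsilon\,\bar p_t(R+1).$$
By (5.1) and dyadic summation, $\sum_{t\le k}t^{\nu-1}\bar p_t(R+1)=O(\ln k)$. Fatou's lemma gives $\int_{[-R,R]^n}\mathcal I_{\gamma,\delta}\le c\,\delta$. By monotonicity in $\delta$, we get $\mathcal I_{\gamma,\delta}\to0$ almost everywhere.

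c) Wherever $p_t^\pm>0$, the derivative of $\sqrt{p_t^\pm}$ is almost everywhere bounded in modulus by $\frac12K_\eta(p_t^\pm)^{1/2-\eta}$. Hence, for $\varepsilon\le1$,
$$\Delta_t(x,\varepsilon)\le2K_\eta^2\varepsilon^2\,\bar p_t(|x|+1)^{1-2\eta}.$$
By Jensen's inequality and (5.1), the block $k\le t<2k$ contributes $O(k^{1-\nu+2\nu\eta-2\gamma})$. For small $\eta$ the exponent is negative. The whole series then converges, so $\mathcal I_{\gamma,\delta}=0$. ∎

**Remark 6.3.** Laplacian, Gaussian, logistic, Student and Cauchy laws are all regular. For these dithers, no choice of expanding thresholds, step-sizes or fusion rule improves the exponent of [11] at the same data rate. If $\kappa(\varepsilon)\asymp\varepsilon^D$ and $(1-\nu)/(1+D)\le1/2$, then part a) matches Theorem 4.1 up to the factor $(\ln\ln k)^{1/(1+D)}$.

### 6.2. The optimal exponent

**Theorem 6.4.** *Let Assumptions 2.1, 2.3 and 2.4 hold. Let the vectors $(w_{1,k},\dots,w_{N,k})$ be i.i.d. centered Gaussian with nonsingular covariance. If the dither is $h$-periodic with correlation dimension $D$, and $C_k=\nu\ln k$ with $0<\nu<1$, then*
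$$\gamma^*=\min\Big\{\frac12,\ \frac{1-\nu}{1+D}\Big\}.$$

*Proof.* Theorem 4.1 with rule (3.2) applies for every $\sigma>D$, so $\gamma^*$ is at least the stated value. Theorem 6.2 a) applies for $\sigma=0$ and every $\sigma\in[0,D)$, so $\gamma^*\le(1-\nu)/(1+D)$.

It remains to check the classical bound $\gamma^*\le1/2$. Suppose that an exponent $\gamma>1/2$ is attained, and put $a_k=k^{-\gamma'}$ with $1/2<\gamma'<\gamma$. Then
$$\Pi_k(\theta):=\mathbb P_\theta\big(\|\hat\theta_{1,k}-\theta\|<a_k/2\big)\to1\quad\text{for every }\theta.$$
The laws of all observations up to time $k$ under $\theta$ and $\theta+a_kv$ differ by $O(a_k\sqrt k)$ in total variation, uniformly in $\theta$. The two success events are disjoint, so $\Pi_k(\theta)+\Pi_k(\theta+a_kv)\le1+o(1)$. Integrating over a unit cube and letting $k\to\infty$ gives $2\le1$, a contradiction. ∎

**Remark 6.5.** Combine Theorem 6.4 with Theorems 5.1 and 6.2 b). Over all dither laws and all thresholds $C_k\to\infty$, the best exponent at data rate $O(k^{-\nu})$ is $\min\{1/2,1-\nu\}$. It is attained by the rounded dither with the original thresholds $\nu\ln k$. Thus a loss of exponent is unavoidable exactly when $\nu>1/2$.

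## 7. Example

Consider the eight-sensor network of [11]. The odd sensors observe the first coordinate of $\theta\in\mathbb R^2$, the even sensors observe the second, and the noises are Gaussian. The assumptions of Theorem 6.4 hold, and the theorem gives the following values of $\gamma^*$.

| Data rate | Laplacian ($D=1$) | Salem, $\pi=0.1$ ($D\approx0.286$) | Rounded ($D=0$) |
|---|---|---|---|
| $k^{-1/4}$ | 0.375 | 0.5 | 0.5 |
| $k^{-4/9}$ | 0.278 | 0.432 | 0.5 |
| $k^{-3/5}$ | 0.2 | 0.311 | 0.4 |

In the first row, the Salem dither also satisfies the condition of Theorem 4.3.

## 8. Conclusion

The trade-off between convergence rate and data rate in SC-based estimation depends on the fine structure of the dither. For periodically exponential tails, the optimal exponent is determined by the correlation dimension. Regular dithers are limited to $(1-\nu)/2$, while the rounded dither attains the universal limit $\min\{1/2,1-\nu\}$. Singular continuous dithers give centralized efficiency for every $\nu<1/2$.

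Several questions remain. What is the optimal exponent when the upper and lower correlation dimensions differ? Can the factor involving $\ln\ln k$ in Remark 6.3 be removed? Can Theorem 4.3 be obtained when each sensor knows only its own measurement matrices?

## Appendix A. Lemmas

**Lemma A.1.** *a) For an $h$-periodic dither, $g_\varepsilon$ has period $h$ on $[0,\infty)$, and $\Gamma(h,\varepsilon)=\int_0^hg_\varepsilon^2\asymp\varepsilon\kappa(\varepsilon)$ for $\varepsilon\le h$.*

*b) For the Salem dither, put $D=-\log_2(\pi^2+(1-\pi)^2)$ and $\beta=2\log_2(1/\pi)$. Then $\kappa(\varepsilon)\asymp\varepsilon^D$ for $\varepsilon\le h$, and $\Gamma(\ell,\varepsilon)\ge c\,\ell^\beta\varepsilon^{1+D}$ for $2\varepsilon\le\ell\le h$.*

*Proof.* a) Periodicity follows from Definition 2.7. Put $\kappa_0(\varepsilon)=\sum_{j\ge0}\mu((j\varepsilon,(j+1)\varepsilon])^2$. The inequality $2ab\le a^2+b^2$ gives $\kappa_0\le\kappa\le3\kappa_0$ and $\kappa_0(\varepsilon)\le2\kappa_0(\varepsilon/2)$. Hence $\kappa(\varepsilon)\le6\kappa(\varepsilon/2)$. By Fubini's theorem,
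$$\int_{\mathbb R}\mu((u,u+\varepsilon])^2du=\iint(\varepsilon-|u-u'|)_+\,\mu(du)\mu(du')\in\Big[\frac\varepsilon2\kappa(\varepsilon/2),\ \varepsilon\kappa(\varepsilon)\Big].$$
The part of the left side over $u\ge0$ equals $\int_0^\infty e^{-2u}g_\varepsilon^2\asymp\int_0^hg_\varepsilon^2$. For $-\varepsilon\le u<0$, we have $\mu((u,u+\varepsilon])\le e^h\mu((u+h,u+h+\varepsilon])$. So the remaining part is at most $e^{2h}$ times the first.

b) Call $(jh2^{-l},(j+1)h2^{-l}]$, $j\ge0$, a cell of generation $l$. Each cell divides its mass between its halves in the proportions $1-\pi$ and $\pi$. Hence $\kappa_0(h2^{-l})=2^{-Dl}\kappa_0(h)$, which proves the first claim.

Fix $a\ge0$. The interval $[a+\ell/2,a+\ell]$ contains a cell $I_0$ of some generation $l_0$ with length in $(\ell/8,\ell/4]$. Its mass is at least $c\,e^{-a}\pi^{l_0}$. Choose $l\ge l_0$ with $h2^{-l}\in(\varepsilon/4,\varepsilon/2]$. Each cell $I\subset I_0$ of generation $l$ lies in $(u,u+\varepsilon]$ for a set of $u\in[a,a+\ell]$ of measure at least $\varepsilon/2$. Therefore
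$$\int_a^{a+\ell}g_\varepsilon^2\ge\frac\varepsilon2e^{2a}\sum_{I\subset I_0}\mu(I)^2=\frac\varepsilon2e^{2a}\mu(I_0)^22^{-D(l-l_0)}\ge c\,\pi^{2l_0}\varepsilon^{1+D}\ge c\,\ell^\beta\varepsilon^{1+D}.\qquad∎$$

The next lemma builds an estimate from tests controlled by Hellinger affinities, following the method of Le Cam [12].

**Lemma A.2.** *In Algorithm 2, suppose $R_{m-1}\ge2$, $t_m>t_{m-1}+n$ and $n/t_{m-1}\le\varepsilon_m\le1$. There are $c_1,c_2>0$, depending only on $n$ and the dither law, such that for each sensor $i$,*
$$\mathbb P\big(\|\chi_{i,m}\|>4\sqrt n\,\varepsilon_m\big)\le c_1\ln t_m\,\exp\big(-c_2t_{m-1}^{1-\nu}\Gamma(\ell_m,\varepsilon_m)\big).$$

*Proof.* Condition on the history up to time $t_{m-1}$, and fix a coordinate $x$ of $\vartheta_{i,m-1}$. Then $|x|\le R_{m-1}$. The variables $\zeta_t=\mathbf 1\{d_{i,t}>C_t-x\}$, $t\in\mathcal T$, are independent, where $\mathcal T$ is a residue class modulo $n$ within the epoch. Write $\varepsilon=\varepsilon_m$. Say that test $j$ *errs* if it answers high while $x\le z_j$, or low while $x\ge z_{j+1}$.

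*One test.* The ratio $\Lambda(z_{j+1})/\Lambda(z_j)$ is nondecreasing in each $\zeta_t$, and each $\zeta_t$ is nondecreasing in $x$. So the error probability is largest at $x=z_j$ or $x=z_{j+1}$. In these two cases, apply Markov's inequality to the square root of the ratio or of its inverse. The error probability is then at most the product of the Bernoulli affinities, and hence at most
$$\exp\Big(-\frac12\sum_{t\in\mathcal T}\big(\sqrt{T(u_t)}-\sqrt{T(u_t+2\varepsilon)}\big)^2\Big),\qquad u_t=C_t-z_{j+1}.\tag{A.1}$$
Since $0\le z_{j+1}\le R_{m-1}+2\le2R_{m-1}\le C_t$, we have $0\le u_t\le\nu\ln t$. Also $u_{t+n}-u_t\le n/t\le\varepsilon$. Thus $(u,u+\varepsilon]\subset(u_t,u_t+2\varepsilon]$ for $u\in[u_t,u_{t+n}]$, and the $t$-th summand in (A.1) is at least
$$\frac{e^{-2u}g_\varepsilon(u)^2}{4T(u_t)}\ge c\,e^{-u_t}g_\varepsilon(u)^2\ge c\,t^{-\nu}g_\varepsilon(u)^2.$$
Averaging over $u$ bounds the summand below by $c\,n^{-1}t^{1-\nu}\int_{u_t}^{u_{t+n}}g_\varepsilon^2$. These intervals tile an interval of length at least $\ell_m$. Hence (A.1) is at most $\exp(-c_2t_{m-1}^{1-\nu}\Gamma(\ell_m,\varepsilon))$.

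*The bisection.* Every test has a prescribed correct answer, except for at most one with $z_j<x<z_{j+1}$. So there are at most two error-free runs of the bisection. Each has at most $\lceil\log_2(J+1)\rceil=O(\ln t_m)$ tests. The first erring test of the actual run must belong to one of these two runs, so a union bound over $O(\ln t_m)$ tests suffices.

If no performed test errs, then $|\check x^+-\max\{x,0\}|\le2\varepsilon$. By symmetry, the same argument applies to $\check x^-$ and $\max\{-x,0\}$. A union bound over both signs and the $n$ coordinates finishes the proof. ∎

**Lemma A.3.** *Under Assumptions 2.1 and 2.2, the following hold a.s.*

*a) $M_{i,k}=O(\sqrt{k\ln\ln k})$.*

*b) If $t_m=m^\tau$ with a positive integer $\tau$, then $\max_{t_m\le k\le t_{m+1}}\|M_{i,k}-M_{i,t_m}\|=o(\sqrt{t_m})$.*

*Proof.* Let $X_t$ be a coordinate of $H_{i,t}^\top w_{i,t}$. Multiplying $X_t$ by the predictable indicator $\mathbf 1\{\mathbb E[|X_t|^\rho\mid\mathcal F_{t-1}^w]\le K\}$ and letting $K\to\infty$, we may assume that the conditional $\rho$-th moments are bounded by a constant.

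a) Take $1/\rho<a<1/2$, and put $X'_t=X_t\mathbf 1\{|X_t|\le t^a\}$. By the Borel–Cantelli lemma, $X'_t=X_t$ eventually. The conditional means of $X'_t$ are $O(t^{-a(\rho-1)})$, and their partial sums are $o(\sqrt k)$. Let $M'_k$ be the sum of the conditionally centered $X'_t$. Freedman's inequality [6] gives
$$\mathbb P\Big(\max_{t\le k}|M'_t|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2(ck+2k^ax)}\Big).$$
If $x$ is a large multiple of $\sqrt{k\ln\ln k}$, these bounds are summable along $k=2^r$.

b) By the Doob and Burkholder inequalities, the $\rho$-th moment of the maximum is $O((t_{m+1}-t_m)^{\rho/2})=O((t_m/m)^{\rho/2})$. The claim follows because $\sum_mm^{-\rho/2}<\infty$. ∎
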